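\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\estat}{E_{\mathrm{stat}}}
\newcommand{\ehom}{E^{\mathrm{hom}}}
\newcommand{\minenns}{\textsc{Min-Energy-No-Shutdown}\xspace}
\newcommand{\minen}{\textsc{Min-Energy}\xspace}
\newcommand{\gbh}{\textbf{best.homo}\xspace}
\newcommand{\gbs}{\textbf{best.step}\xspace}

\title{Tight Approximation Ratios for Energy Minimization\\ in Cloud Service Allocation under Reliability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service is spread, with fractional loads, over $m$ identical machines that fail independently with
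probability $q$. A machine with load $A$ consumes dynamic energy $A^\alpha$, where $\alpha\ge2$, and
the surviving load may fall short of the demand with probability at most $\delta$. Beaumont, Duchon
and Renaud-Goud proved that, for fixed $q$ and $\delta$, equal loads are within a factor
$1+O(m^{-1/2})$ of the minimum energy. We improve this to $1+O(1/m)$ and, assuming $\delta\le1/9$, we
give tight ratios.

Let $k$ be the number of machines that can be counted on with probability $1-\delta$. The best equal
load has ratio less than $(1+1/k)^\alpha$, and this is best possible for every $k$. If $f=m-k$ satisfies
$1\le f\le m/10$, the worst-case ratio is exactly $m/(k+f(1-1/f)^\alpha)$, which is at most
$(m/(m-1))^\alpha$. Finally, suppose that any number of machines may be switched on, each at a
positive static cost, and that $q<1/4$. Using the recently proved Manickam--Mikl\'os--Singhi
conjecture, we show that equal loads are then \emph{exactly} optimal for every sufficiently large demand.
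\end{abstract}

\noindent\textbf{Key-words:} Cloud, reliability, energy, tight approximation ratio, weighted Bernoulli sums

\section{Introduction}

\subsection{The Energy Cost of Reliability}

A Cloud provider who guarantees that a service will survive machine failures has to run spare
instances of it, and pays for them in energy. Beaumont, Duchon and Renaud-Goud~\cite{BDR} formalized
this trade-off for machines with adjustable speed. Optimal allocations can be irregular even on
identical machines, and evaluating the reliability of a given allocation is
$\#P$-hard~\cite{BEL,LDH}. It is therefore natural to ask how much is lost with a
\emph{homogeneous} allocation, in which all running machines have the same load.

Consider $m$ machines with failure probability $q=1-p$, an allowed violation probability $\delta$, and
an energy exponent $\alpha\ge 2$. The main result of~\cite{BDR} is that a homogeneous allocation has
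approximation ratio at most
\begin{equation}\label{eq.old}
\left(\frac{p+\sqrt{-\ln(1-\delta)/(2m)}}{p-\sqrt{-\ln(\delta)/(2m)}}\right)^{\alpha}=1+\Theta(m^{-1/2}),
\end{equation}
provided that the denominator is positive. From the same estimates they derive a bound on the
dispersion of low-energy allocations. We know of no later improvement of~\eqref{eq.old}.

Beaumont, Eyraud-Dubois and Renaud-Goud~\cite{BER} showed that homogeneous allocations are dominant
in a related problem, after replacing the reliability constraint by its Gaussian approximation. With a
linear cost, the exact constraint is that of distributed storage allocation. There, Leong, Dimakis
and Ho~\cite{LDH} analyzed symmetric allocations, and Daskalakis et al.~\cite{DDDMS} gave an additive
approximation scheme for the success probability. In this paper the reliability constraint is never
relaxed, and the loss is measured in energy.

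\subsection{Notations}

We use the model of~\cite{BDR}, writing $D$, $q$ and $\delta$ for the quantities called \textsc{Dem},
\textsc{Fail} and \textsc{Rel} there. Each machine fails independently with probability
$q=1-p\in(0,1)$. An allocation gives machine $j$ a real load $A_j\ge0$. It is \emph{valid} if the total
load of the surviving machines is at least $D>0$ with probability at least $1-\delta$. Unless stated
otherwise, we assume that
\[ \alpha\ge2\qquad\text{and}\qquad 0<\delta\le1/9 .\]
In \minenns, $m$ is given and we minimize $\sum_jA_j^\alpha$ over valid allocations. In \minen, we
also choose $m$, and we minimize $m\estat+\sum_jA_j^\alpha$, where $\estat>0$.

Let $N$ be the number of survivors and let $b_r=\PP(N=r)$. Define an integer $k=k(m)$ and a real number
$\theta=\theta(m)\in[0,1)$ by
\[ \delta=\PP(N<k)+\theta\, b_k, \qquad\text{and let } f=m-k. \]
A common load $A$ is valid if and only if $A\ge D/k$. We denote by $\rho$ the ratio between the
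resulting energy $m(D/k)^\alpha$ and the optimum of \minenns. If $k=0$ there is no valid allocation,
and if $k=m$ then $\rho=1$ by convexity. So we assume $1\le k<m$.

The \emph{normalized} loads of an allocation are $w_j=kA_j/D$. We put
\[ z_j=1-w_j,\qquad \Delta=\sum_jz_j,\qquad \sigma^2=\sum_jz_j^2,\qquad\text{so that}\qquad
\sum_jw_j^2=m-2\Delta+\sigma^2 .\]
For a set $T$ of machines, $w(T)$ and $z(T)$ denote sums over $T$, and $T^c$ is the complement of $T$.
Finally, $g_r$ is the fraction of the $r$-sets $G$ that satisfy $w(G)\ge k$. It is non-decreasing in $r$.

\subsection{Methodology}

The bound~\eqref{eq.old} comes from two separate concentration inequalities, whose thresholds differ
by an amount of order $\sqrt m$. We compare an arbitrary allocation with the binomial distribution
directly. As in~\cite{LDH}, we condition on $N$, so that the survivors form a uniformly random set. An
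irregular allocation gains on some small sets of survivors and loses on some large ones. We show that
the losses prevail when its energy is too low.

We do this in two ways. The first applies optional stopping to the martingale for sampling without
replacement, as found in Serfling~\cite{Serfling}. The second counts disjoint pairs of sets. This
device is familiar from the Manickam--Mikl\'os--Singhi problem, where it has also been combined with
fourth moments~\cite{FC,WL}.

We will often use the following estimate. Take $n$ reals whose squares sum to $Q$. Let $Z$ be the sum of
a uniformly random subset of $s=cn$ of them, minus its expectation. Then
\begin{equation}\label{eq.mom}
\EE Z^2\le cQ,\qquad \EE Z^4\le(c+3c^2)Q^2 .
\end{equation}
Indeed, sampling with replacement can only increase the expectation of a convex function of the
sum~\cite[Theorem~4]{H63}. A single centered draw has second moment at most $Q/n$ and fourth moment at
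most $Q^2/n$, and~\eqref{eq.mom} follows by expanding.

\subsection{Motivating example}

Take $m=20$, $q=10^{-2}$, $D=36$, $\alpha=2$ and $\delta=\PP(N\le18)-p^{18}q^2\approx0.017$. Then
$k=18$, and the best homogeneous allocation has load $2$ and energy $80$. Now lower two of the loads to
$1$. Any $19$ machines still meet the demand, and so does one set of $18$ machines. This allocation is
valid and has energy $74$. We will see that it is optimal, and that $80/74$ is the largest possible
ratio when $m=20$ and $k=18$.

The simulations of~\cite{BDR} use $q=10^{-2}$, $\delta=10^{-6}$ and $\alpha=2$. For $m=100$ and
$m=600$, the bound~\eqref{eq.old} allows an excess energy of about $85\%$ and $26\%$. In both cases
$f\le m/10$, and our bound reduces these figures to less than $2.1\%$ and $0.34\%$.

\subsection{Outline of the Paper}

Section~\ref{sec.ns} treats \minenns. For $\delta\le1/9$, Theorem~\ref{th.ratio} gives the tight ratio
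$(1+1/k)^\alpha$, and the exact worst-case ratio for each pair $(m,k)$ with $f\le m/10$. It also shows
that the rate $1/m$ cannot be improved when $q$ and $\delta$ are fixed. Theorem~\ref{th.disp} sharpens
the dispersion bound. Section~\ref{sec.en} treats \minen with an unlimited pool of machines.
Theorem~\ref{th.exact} shows that, for $q<1/4$, $\delta\le 1/9$ and large $D$, every optimal solution is
homogeneous. Along the way, Remark~\ref{rem.all} extends the bound $\rho=1+O(1/m)$ to every fixed
$\delta\in(0,1)$. Section~\ref{sec.int} gives the consequences for integer loads.

\section{Fractional \minenns}\label{sec.ns}

\subsection{Lower bound}

We first check that $k+1$ does not exceed the mode of $N$.

\begin{lemma}\label{lem.mode}
We have $b_0\le b_1\le\dots\le b_{k+1}$.
\end{lemma}
\begin{proof}
The claim is equivalent to $p\ge p_0$, where $p_0=(k+1)/(m+1)$. Suppose that $p<p_0$, and let $N_0$ be
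binomial with parameters $m$ and $p_0$. Then $\delta\ge\PP(N<k)>\PP(N_0\le k-1)$, and
$\EE N_0=k+1-p_0\ge k$.

By~\cite[Theorem~4]{H56}, if $Y$ is a sum of $m$ independent Bernoulli variables with $\EE Y=\EE N_0$, then
$\PP(Y\le r)\le\PP(N_0\le r)$ for every integer $0\le r\le\EE N_0-1$. Let $k-1$ of these variables be
equal to $1$, and let the other $f+1$ have parameter $(2-p_0)/(f+1)$. This parameter is at most $2/(f+2)$,
because $p_0\ge2/(f+2)$. Since $(1+2/f)^{f+1}$ decreases with $f$, we get
$\delta>(f/(f+2))^{f+1}\ge1/9$, a contradiction.
\end{proof}

The next lemma compares the gains and the losses of an allocation of low energy.

\begin{lemma}\label{lem.stop}
Let $x_1,\dots,x_m\ge0$ satisfy $\sum_jx_j^2\le m$. Let $S_r$ be the sum of the first $r$ of them in a
uniformly random order. For every integer $1\le n\le m$,
\[ \sum_{r<n}\PP(S_r\ge n)\le\PP(S_n<n). \]
The inequality is strict if $\sum_jx_j^2<m$.
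\end{lemma}
\begin{proof}
Let $\mu$ and $v$ be the mean and the variance of a random $x_j$, so that $v\le1-\mu^2$. Let $\tau$ be the
first $r$ with $S_r\ge n$, with $\tau=\infty$ if there is none, and let $\gamma=\PP(\tau\le n)$. The
claim is that $\EE(n-\tau)_+\le1-\gamma$. By the Cauchy--Schwarz inequality, $\tau\ge n^2/m$.

If $\sum_jx_j^2<m$, then $\EE S_n<n$ and hence $\gamma<1$. So for both assertions we may assume that
$\PP(\tau<n)>0$. Then $n<m$. Moreover some $x_j$ exceeds $1$, so $v>0$.

For $r\le n$, let $M_r=(S_r-\mu r)/(m-r)$. This is $\mu$ minus the mean of the numbers not yet drawn, so
it is a martingale. We have $\EE M_n=0$ and $\EE M_n^2=nv/((m-1)(m-n))$. Put
\[ u=\EE\Big[\frac{n}{m-\tau};\,\tau\le n\Big],\qquad u'=\EE\Big[\frac{\tau}{m-\tau};\,\tau\le n\Big]<u .\]
By optional stopping,
$\operatorname{Cov}(M_n,\one_{\tau\le n})=\EE[M_\tau;\tau\le n]\ge u-\mu u'>0$. We also have
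\[ (u-\mu u')^2=(1-\mu^2)(u^2-u'^2)+(\mu u-u')^2\ge v\,(u^2-u'^2), \]
with strict inequality if $\sum_jx_j^2<m$. Bounding the covariance by Cauchy--Schwarz and dividing by $v$ gives
\begin{equation}\label{eq.cs}
(u-u')(u+u')\le\frac{n\,\gamma(1-\gamma)}{(m-1)(m-n)} .
\end{equation}
On the other hand, $\tau\ge1$ and $\tau\ge n^2/m$ give, respectively,
\[ u-u'\ge\frac{\EE(n-\tau)_+}{m-1},\qquad u+u'\ge\gamma\,\frac{n+n^2/m}{m-n^2/m}=\frac{n\gamma}{m-n}. \]
Substituting these bounds in~\eqref{eq.cs} proves the lemma.
\end{proof}

\begin{theorem}\label{th.low}
Let $\alpha\ge2$ and $\delta\le1/9$. Every valid allocation satisfies
$\sum_jA_j^\alpha>m\,(D/(k+1))^\alpha$. If $\theta=0$, it satisfies $\sum_jA_j^\alpha\ge m\,(D/k)^\alpha$.
\end{theorem}
\begin{proof}
Let $n\in\{k,k+1\}$ and $x_j=nA_j/D$, and suppose that $\sum_jx_j^\alpha\le m$. Then $\sum_jx_j^2\le m$ by
the power mean inequality. By Lemmas~\ref{lem.mode} and~\ref{lem.stop}, the demand is met with probability
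\[ \sum_rb_r\PP(S_r\ge n)\le\PP(N\ge n)+b_n\Big(\sum_{r<n}\PP(S_r\ge n)-\PP(S_n<n)\Big)\le\PP(N\ge n). \]
The last inequality is strict if $\sum_jx_j^\alpha<m$. The theorem follows, because
$\PP(N\ge k+1)<1-\delta$ always holds, and $\PP(N\ge k)=1-\delta$ when $\theta=0$.
\end{proof}

\subsection{Lower bound when few machines fail}

An allocation misses the demand with probability $\sum_rb_r(1-g_r)$. It is therefore valid if and only if
\begin{equation}\label{eq.valid}
\sum_{r\ge k}b_r(1-g_r)-\sum_{r<k}b_rg_r\le\theta\,b_k .
\end{equation}
Since $\theta<1$, this implies $b_{k+1}(1-g_{k+1})<\sum_{r\le k}b_rg_r$. By Lemma~\ref{lem.mode}, every
valid allocation satisfies
\begin{equation}\label{eq.nec}
1-g_{k+1}<\sum_{r\le k}g_r .
\end{equation}

Call a set $T$ \emph{tolerated} if $w(T^c)\ge k$, and \emph{fatal} otherwise. Put $y=\Delta-1$. If
$|T|=f-1+i$, then $w(T^c)=k+z(T)-y-i$. Hence
\begin{equation}\label{eq.tol}
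\text{a set $T$ of size $f-1+i$ is tolerated}\iff z(T)\ge y+i .
\end{equation}
The fraction of tolerated sets of this size is $g_{k+1-i}$. The next lemma shows that tolerated sets of
size at least $f$ force fatal sets of size $f-1$.

\begin{lemma}\label{lem.pairs}
Suppose that $f\ge2$, $y>0$ and $\sigma^2\le2y+1/f$. For an integer $1\le i\le m-2f+2$, let
\[ a=\frac{f-1}{k+1-i},\qquad c=\frac{f-1+i}{k+1},\qquad t_i=y+i-c(1+2y+4a)-ac(i-1). \]
If $t_i>0$, then
\[ g_{k+1-i}\le\Big(1+\frac{2a}{y}\Big)\frac{(c+3c^2)\,\sigma^4}{t_i^4}\,(1-g_{k+1}). \]
\end{lemma}
\begin{proof}
Note that $a,c\le1$. Let $(T,H)$ be a uniformly random pair of disjoint sets with $|T|=f-1+i$ and
$|H|=f-1$. Put
\[ X=z(H)-a\,z(T^c),\qquad Y=z(T)-c\,z(H^c). \]
Given $T$, the variable $X$ is a centered sample sum as in~\eqref{eq.mom}. The same is true of $Y$ given $H$.

Fix a tolerated set $T$. By~\eqref{eq.tol} and Cauchy--Schwarz,
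$\sum_{j\in T}z_j^2\ge i^2/(f-1+i)\ge1/f$. So $\sum_{j\notin T}z_j^2\le2y$, and $\EE[X^2\mid T]\le2ay$. We now
argue as in Cantelli's inequality. The function $\varphi(x)=(y-x)(x+y+4a)$ is positive only on
$J=(-y-4a,\,y)$, and its maximum is $(y+2a)^2$. Since $\EE[\varphi(X)\mid T]\ge y(y+2a)$, we obtain
\[ \PP(X\in J\mid T)\ge\frac{y}{y+2a}. \]

Suppose that $T$ is tolerated and that $X\in J$. Let $e=-z(T^c)=z(T)-1-y$, so that $e\ge i-1\ge0$. Then
$z(H)=X-ae<y$, so $H$ is fatal. Moreover,
\[ Y=(1-c)(1+y)+(1-ac)e+cX>(1-c)(1+y)+(1-ac)(i-1)-c(y+4a)=t_i . \]
By Markov's inequality for $Y^4$ given $H$, it follows that
\[ g_{k+1-i}\,\frac{y}{y+2a}\le\PP(H\text{ is fatal},\ Y>t_i)\le(1-g_{k+1})\frac{(c+3c^2)\sigma^4}{t_i^4}.\qedhere \]
\end{proof}

\begin{theorem}\label{th.sharp}
Let $\alpha\ge2$, $\delta\le1/9$ and $1\le f\le m/10$. Every valid allocation satisfies
\[ \sum_jA_j^\alpha\ge\Big(k+f\big(1-\tfrac1f\big)^\alpha\Big)\Big(\frac Dk\Big)^\alpha . \]
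\end{theorem}
\begin{proof}
By~\eqref{eq.nec}, $g_k>0$. So some $k$-set $G$ has $w(G)\ge k$, and hence $\sum_{j\in G}w_j^2\ge k$ and
$\sum_{j\in G}w_j^\alpha\ge k$. This settles the case $f=1$. Let $f\ge2$ and $\xi=1-1/f$.

\emph{Reduction to $\alpha=2$.} Bound the convex function $x\mapsto x^{\alpha/2}$ from below by its tangent
at $1$ for $j\in G$, and by its tangent at $\xi^2$ for $j\notin G$. This gives
\begin{align*}
\sum_jw_j^\alpha-k-f\xi^\alpha
&\ge\frac\alpha2\Big(\sum_{j\in G}w_j^2-k\Big)+\frac\alpha2\xi^{\alpha-2}\Big(\sum_{j\notin G}w_j^2-f\xi^2\Big)\\
&\ge\frac\alpha2\xi^{\alpha-2}\Big(\sum_jw_j^2-k-f\xi^2\Big).
\end{align*}
So we suppose that $\sum_jw_j^2<k+f\xi^2=m-2+1/f$, which means that
\begin{equation}\label{eq.sig}
\sigma^2<2y+1/f,
\end{equation}
and we derive a contradiction with~\eqref{eq.nec}.

\emph{Range of the parameters.} The $f$-set $G^c$ is tolerated, so
$\sigma^2\ge\sum_{j\notin G}(2z_j/f-1/f^2)\ge(1+2y)/f$. Together with~\eqref{eq.sig}, this gives $y>0$. We also
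have $y\le f-1$, because $\sum_jw_j\ge k$. If $g_{k+1-i}>0$, then summing $w_j^2\ge2w_j-1$ over a
$(k+1-i)$-set of weight at least $k$ gives $k+i-1<m-2+1/f$. Thus only the terms $g_{k+1-i}$ with
$1\le i\le f-1$ contribute to the right-hand side of~\eqref{eq.nec}.

For these $i$, since $k\ge9f$, the parameters of Lemma~\ref{lem.pairs} satisfy
\[ a\le\frac18,\qquad c\le\frac19+\frac{i-1}{9f}\le\frac29,\qquad 1+2y+4a\le\frac32+2y\le2f. \]
Therefore
\[ t_i\ge y+i-\frac19\Big(\frac32+2y\Big)-\frac29(i-1)-\frac1{36}(i-1)=\frac79y+\frac34i+\frac1{12}\ge\frac34(y+i). \]

\emph{Case 1: exactly one $f$-set is tolerated.} Subsets of tolerated sets are tolerated, so no larger
set is tolerated. Hence $\sum_{r\le k}g_r=1/\binom mf$. Lemma~\ref{lem.pairs} with $i=1$ shows that
$g_{k+1}<1$. So $1-g_{k+1}\ge1/\binom m{f-1}\ge1/\binom mf$, which contradicts~\eqref{eq.nec}.

\emph{Case 2: two distinct $f$-sets are tolerated.} The average of their indicator vectors has squared
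norm at most $f-1/2$, and its inner product with $z$ is at least $1+y$. Hence
\[ 1+2y\le(1+y)^2\le(f-\tfrac12)\,\sigma^2<(f-\tfrac12)(2y+\tfrac1f). \]
This rearranges to $6y/f+1/f^2<4y$, and so $\sigma^4<(2y+1/f)^2<4y(y+1)$. It follows that
\[ (1+2a/y)\,\sigma^4\le4(y+1)(y+\tfrac14). \]
We have $c+3c^2\le4/27$ for $i=1$, and $c+3c^2\le10/27$ for $2\le i\le f-1$. By convexity,
$\sum_{i\ge2}(y+i)^{-4}\le\frac13(y+\frac32)^{-3}$. Summing Lemma~\ref{lem.pairs} over $i$ gives
\[ \sum_{r\le k}g_r\le4\Big(\frac43\Big)^4\left[\frac4{27}\cdot\frac{y+1/4}{(y+1)^3}
+\frac{10}{81}\cdot\frac{y+1/4}{(y+3/2)^2}\right](1-g_{k+1}). \]
Finally, $(y+1)^3\ge3(y+\frac14)$ and $(y+\frac32)^2-5(y+\frac14)=(y-1)^2\ge0$. So the coefficient of
$1-g_{k+1}$ is at most $\frac{1024}{81}\cdot\frac6{81}<1$, which again contradicts~\eqref{eq.nec}.
\end{proof}

\subsection{Upper bound -- \textit{Homogeneous}}

The upper bound is the energy $m(D/k)^\alpha$ of the best homogeneous allocation, which only requires
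computing a binomial quantile. To follow it as $m$ grows, we use a standard expansion of this quantile.

\begin{lemma}\label{lem.edge}
Fix $q$ and $\delta\le1/9$. There are constants $\zeta>0$ and $c_0$ such that, as $m\to\infty$,
\[ k(m)+\theta(m)=\kappa(m)+o(1),\qquad\text{where }\ \kappa(x)=px-\zeta\sqrt x+c_0 . \]
\end{lemma}
\begin{proof}
Let $s=\sqrt{pqm}$, let $\Phi$ be the standard normal distribution function, and let
$\Phi_m(x)=\Phi(x)+\frac{q-p}{6s}(1-x^2)\Phi'(x)$. Esseen's expansion for lattice
distributions~\cite[Section~XVI.4]{Feller} states that
$\PP(N\le r)=\Phi_m((r+\frac12-pm)/s)+o(1/s)$, uniformly over integers $r$.

Now $\delta=(1-\theta)\PP(N\le k-1)+\theta\,\PP(N\le k)$, and $\Phi_m''$ is uniformly bounded. So
$\delta=\Phi_m(x_m)+o(1/s)$, where $x_m=(k+\theta-\frac12-pm)/s$. Hence $x_m$ tends to $x_*=\Phi^{-1}(\delta)<0$,
and $x_m=x_*-\frac{q-p}{6s}(1-x_*^2)+o(1/s)$. Multiplying by $s$ gives the lemma.
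\end{proof}

Thus $\theta(m)\equiv\kappa(m)+o(1)$ modulo $1$. Note also that
\begin{equation}\label{eq.shift}
\kappa(m+j)-\kappa(m)=pj-\frac{\zeta j}{2\sqrt m}+o(1)\qquad\text{uniformly for }|j|\le\sqrt m .
\end{equation}

\subsection{Comparison}

\begin{theorem}\label{th.ratio}
Let $\alpha\ge2$, $\delta\le1/9$ and $1\le k<m$.
\begin{enumerate}
\item[(i)] We have $\rho<(1+1/k)^\alpha$, and $\rho=1$ if $\theta=0$. For each $k$, the supremum of $\rho$
over the instances with that value of $k$ is $(1+1/k)^\alpha$.
\item[(ii)] If $f\le m/10$, then
\[ \rho\le\frac{m}{k+f(1-1/f)^\alpha}\le\Big(\frac m{m-1}\Big)^\alpha . \]
For each such pair $(m,k)$, the first inequality is an equality for some $q$ and some $\delta\le1/9$.
\item[(iii)] For fixed $q$ and $\delta$, we have $\alpha\le\limsup_{m\to\infty}m(\rho-1)\le\alpha/p$. If
$q<1/10$, the upper limit equals $\alpha$.
\end{enumerate}
\end{theorem}
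\begin{proof}
All the upper bounds follow from Theorems~\ref{th.low} and~\ref{th.sharp}, Jensen's inequality, and
$k/m\to p$.

Given $m$ and $k$, choose $q$ so small that $\PP(N\le k)\le1/9$, and let $\delta=\PP(N\le k)-p^kq^f$. This
instance has the prescribed value of $k$. Let $s=\min(f,k+1)$. Give normalized load $1$ to $k$ machines and
$1-1/s$ to the others. Any $k+1$ machines include at most $s$ of the lighter ones, so $g_{k+1}=1$. At least
one $k$-set also meets the demand. The allocation is therefore valid, and
$\rho\ge m/(k+f(1-1/s)^\alpha)$. In (ii) we have $s=f$. For (i), fix $k$ and let $m\to\infty$.

For (iii), we first check that $\limsup_m\theta(m)=1$. If $p$ is irrational, this follows
from~\eqref{eq.shift} with $j$ fixed, because the multiples of $p$ are dense modulo $1$. If $p$ is rational,
restrict $m$ to multiples of its denominator. Then $\kappa(m)\equiv c_0-\zeta\sqrt m$ modulo $1$, and this
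quantity tends to $-\infty$ by steps that tend to $0$.

Now fix an integer $s\ge1$. Give normalized load $1-1/s$ to $s$ machines and $1$ to the others. Then $g_{k+1}=1$
and $g_k\to q^s$. By~\eqref{eq.valid}, the allocation is valid when $\theta(m)\ge1-g_k$, which holds for
infinitely many $m$. Hence $\limsup m(\rho-1)\ge s(1-(1-1/s)^\alpha)$, and this tends to $\alpha$ as $s\to\infty$.
\end{proof}

\subsection{How heterogeneous can optimal solutions be?}

The dispersion bound of~\cite[Theorem~1]{BDR} inherits the gap of~\eqref{eq.old}, of relative order
$m^{-1/2}$. We show that, for fixed $q$ and $\delta$, the normalized loads of an optimal allocation have
variance $O(1/m)$.

\begin{theorem}\label{th.disp}
Let $\alpha\ge2$, $\delta\le1/9$ and $\varepsilon\ge0$. Every valid allocation of energy at most
$(1+\varepsilon)\,m(D/k)^\alpha$ satisfies
\[ \frac1m\sum_j\Big(\frac{A_j}{D/k}-1\Big)^2\le\max\Big(3\varepsilon,\ \frac{150\,m}{k^2}\Big). \]
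If $\varepsilon=0$, which covers all optimal allocations, then also $0\le\Delta\le50(m/k)^2$.
\end{theorem}
\begin{proof}
The left-hand side is $\sigma^2/m$. We have $\sum_jw_j^2\le(1+\varepsilon)m$, that is,
$\sigma^2\le2\Delta+\varepsilon m$. We may assume that $\sigma^2\ge3\varepsilon m$, and then
$\sigma^2\le3\Delta$. Let $\beta=k/m$. It remains to show that $\Delta\le50/\beta^2$.

Suppose not. Let $\mu=1-\Delta/m$ be the mean normalized load, and let $d=k-\mu k=\beta\Delta$. Then
$d>50/\beta$ and $\sigma^2\le3d/\beta$. For $r\le k$, the fourth moment bound in~\eqref{eq.mom} gives
$g_r\le4\beta\sigma^4/(k-\mu r)^4$. Moreover,
\[ \sum_{r=0}^k\frac1{(k-\mu r)^4}\le\frac1{d^4}+\frac1{d^2}\int_0^k\frac{dx}{(k-\mu x)^2}=\frac1{d^4}+\frac1{d^3}. \]
Using Chebyshev's inequality for $g_{k+1}$, we obtain
\begin{equation}\label{eq.far}
\sum_{r\le k}g_r\le\frac{36}{\beta d}\Big(1+\frac1d\Big),\qquad
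g_{k+1}\le\frac{2\beta\sigma^2}{(d-1)^2}\le\frac{6d}{(d-1)^2}.
\end{equation}
These bounds are less than $0.74$ and $0.13$ respectively, which contradicts~\eqref{eq.nec}.
\end{proof}

For $\varepsilon=0$, the order $1/m$ cannot be improved. The allocation with $s=1$ in the proof of
Theorem~\ref{th.ratio}(iii) has $\sigma=1$ and is valid for infinitely many $m$.

\section{Fractional \minen}\label{sec.en}

We now allow any number of machines to be switched on. The parameters $q$, $\delta$, $\alpha$ and $\estat$
are fixed. The number $\theta(m)$ measures the reliability that a homogeneous allocation leaves unused.
It can be turned into energy savings either by making the loads unequal or by changing $m$ slightly. We
quantify both options and then compare them.

For $t\in[0,1]$, let $\langle t\rangle=0$ if $p$ is irrational, and let
$\langle t\rangle=t-\lfloor Bt\rfloor/B$ if $p$ is rational with reduced denominator $B$. In both cases,
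$0\le\langle t\rangle<q$ and $\langle1\rangle=0$.

\subsection{Lower bound}

\begin{lemma}\label{lem.limit}
Consider a sequence of valid allocations with $\sum_jw_j^\alpha\le m$, along which $m\to\infty$,
$\theta(m)\to\bar\theta$ and $p\Delta\to h$. Then $\bar\theta-h\ge\langle\bar\theta\rangle$. If moreover
$\sigma\to0$, then $\bar\theta\ge\lceil h\rceil$.
\end{lemma}
\begin{proof}
By Theorem~\ref{th.disp}, $\sigma$ is bounded and $\mu=1-\Delta/m\le1$. Order the machines uniformly at
random, and let $U_r$ be the sum of $w_j-\mu$ over the first $r$ of them. By~\eqref{eq.mom},
\begin{equation}\label{eq.l2}
\EE(U_r-U_{r'})^2\le\sigma^2|r-r'|/m .
\end{equation}
In particular, $U_k$ is bounded in $L^2$. Along a subsequence, it converges in distribution to a variable $U$
with $\EE U=0$.

For a fixed integer $i$, we have $g_{k+i}=\PP(U_{k+i}+i-(k+i)\Delta/m\ge0)$. By~\eqref{eq.l2} and the
portmanteau theorem, $\limsup g_{k+i}\le\PP(h-U\le i)$. Also $b_{k+i}/b_k\to1$, because $k/m\to p$. For
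$1\le i\le k$, we have $b_{k-i}\le b_k$ by Lemma~\ref{lem.mode}, and Chebyshev's inequality gives
\begin{equation}\label{eq.dom}
g_{k-i}\le\sigma^2/i^2 .
\end{equation}
Divide~\eqref{eq.valid} by $b_k$. Apply Fatou's lemma to the first sum, and its reverse form to the second
sum, which is dominated by~\eqref{eq.dom}. This gives
\begin{equation}\label{eq.ceil}
\bar\theta\ge\sum_{i\ge0}\PP(h-U>i)-\sum_{i\ge1}\PP(h-U\le-i)=\EE\lceil h-U\rceil\ge h .
\end{equation}
This proves the first assertion for irrational $p$. It also proves the second, since $U=0$ when $\sigma\to0$.

Suppose that $p$ has reduced denominator $B$. We average over a partition. Cut the random order into $B$
blocks whose sizes differ by at most one. For $1\le l\le B$, sum $w_j-\mu$ over the $pB$ cyclically
consecutive blocks that start with block $l$. These $B$ sums add up to zero. Each is distributed as some
$U_r$ with $r=pm+O(1)$, so by~\eqref{eq.l2} it converges in distribution to $U$. A joint subsequential limit
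gives copies $U^1,\dots,U^B$ of $U$ with sum zero. By~\eqref{eq.ceil},
\[ B\bar\theta\ge\EE\sum_l\lceil h-U^l\rceil\ge\lceil Bh\rceil . \]
Hence $h\le\lfloor B\bar\theta\rfloor/B=\bar\theta-\langle\bar\theta\rangle$.
\end{proof}

\begin{remark}\label{rem.all}
The bound $\rho\le1+(\alpha/p+o(1))/m$ holds for every fixed $\delta\in(0,1)$. Indeed, $k=pm+O(\sqrt m)$, so
the local limit theorem gives a constant $C$ such that $b_r\le C\min(b_k,b_{k+1})$ for all $r$ and all large $m$.
We use this in place of Lemma~\ref{lem.mode}. Then~\eqref{eq.nec} holds with a factor $C$ on the right,
so~\eqref{eq.far} still shows that $\Delta$ and $\sigma$ are bounded for optimal allocations. The proof
of~\eqref{eq.ceil} then applies and gives $p\Delta\le1+o(1)$. We conclude with $\sum_jw_j^\alpha\ge m-\alpha\Delta$.
\end{remark}

\subsection{Upper bound -- \textit{Homogeneous}}

The best homogeneous allocation on $n$ machines has total energy
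\[ \ehom(n)=n\estat+n\,(D/k(n))^\alpha . \]
A small change in the number of machines brings $\theta$ down to the level found in Lemma~\ref{lem.limit}.

\begin{lemma}\label{lem.move}
Suppose that $m\to\infty$ along a sequence with $\theta(m)\to\bar\theta$. For every $\varepsilon>0$, there are
integers $n=n(m)$ such that, for large $m$, we have $|n-m|\le\varepsilon\sqrt m$ and
$\theta(n)\le\langle\bar\theta\rangle+\varepsilon$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem.edge} and~\eqref{eq.shift}. If $p$ is irrational, take $n=m+j$, where $j$ is a fixed
integer such that the fractional part of $\bar\theta+pj$ lies in $(0,\varepsilon)$.

If $p$ has reduced denominator $B$, fix $j$ with $\bar\theta+pj\equiv\langle\bar\theta\rangle$ modulo $1$. Take
$n=m+j-B\lfloor\eta\sqrt m\rfloor$ with $\eta>0$ small. Then $\theta(n)$ tends to
$\langle\bar\theta\rangle+\zeta B\eta/2\in(0,1)$.
\end{proof}

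\subsection{Comparison}

We need the Manickam--Mikl\'os--Singhi inequality. It was proved in the recent preprints of Fan and
Chen~\cite[Theorem~1.1]{FC} and of Wen and Lv~\cite[Theorem~1.1]{WL}.
\begin{quote}
(MMS) \emph{If $m\ge4f$, then among the $f$-subsets of any $m$ reals with non-negative sum, a fraction of at
least $f/m$ have non-negative sum.}
\end{quote}
It is used only in the last case of the following proof.

\begin{theorem}\label{th.exact}
Fix $\alpha\ge2$, $q<1/4$, $\delta\le1/9$ and $\estat>0$, and suppose that the pool of machines is unlimited.
There is a $D_0$ such that, for all $D\ge D_0$, every optimal solution of fractional \minen is homogeneous. In
particular, the optimal energy is $\min_n\ehom(n)$.
\end{theorem}
\begin{proof}
Suppose that there are non-homogeneous optimal solutions for a sequence of demands $D\to\infty$. Let $m$ be the
number of machines that are on, and let $E^*$ be the optimal energy. We have
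\[ m\estat+m^{1-\alpha}D^\alpha\le E^*\le\ehom(\lceil D\rceil)=O(D), \]
so $m=\Theta(D)$. Since $E^*\le\ehom(m)$, we have $\sum_jw_j^\alpha\le m$. Hence $\Delta$ is bounded, by
Theorem~\ref{th.disp}. Put
\[ \Psi=\sum_j\big(w_j^\alpha-1-\alpha(w_j-1)\big)=\sum_jw_j^\alpha-m+\alpha\Delta . \]
Since $w^\alpha\ge1+\frac\alpha2(w^2-1)$, we have $\frac\alpha2\sigma^2\le\Psi\le\alpha\Delta$. Passing to a
subsequence, we may assume that
\[ \theta(m)\to\bar\theta,\qquad p\Delta\to h\ge0,\qquad \Psi\to\bar\Psi\ge0,\qquad (D/k)^\alpha\to\ell\in(0,\infty). \]

\emph{Step 1: changing the number of machines.} Let $L(x)=x\estat+x(D/\kappa(x))^\alpha$. By
Lemma~\ref{lem.edge}, uniformly for $|n-m|\le\sqrt m$,
\[ \ehom(n)=L(n)+\frac{\ell\alpha}{p}\,\theta(n)+o(1). \]
Moreover, $E^*=\ehom(m)+(D/k)^\alpha(\Psi-\alpha\Delta)$. So the inequality $E^*\le\ehom(n)$ reads
\begin{equation}\label{eq.opt}
L(m)+\frac{\ell\alpha}p(\bar\theta-h)+\ell\bar\Psi\le L(n)+\frac{\ell\alpha}p\,\theta(n)+o(1).
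\end{equation}
In this range, $L''=O(1/m)$. Taking $n=m\pm\lfloor\sqrt m\rfloor$ in~\eqref{eq.opt} therefore gives
$L'(m)=O(m^{-1/2})$, and so $L(n)-L(m)=O(|n-m|/\sqrt m)$.

Now take $n$ as in Lemma~\ref{lem.move}. Letting $D\to\infty$ and then $\varepsilon\to0$, we get
\[ \bar\theta-h+p\bar\Psi/\alpha\le\langle\bar\theta\rangle . \]
By Lemma~\ref{lem.limit}, this forces $\bar\Psi=0$ and $\bar\theta-h=\langle\bar\theta\rangle$. Hence $\sigma\to0$,
and Lemma~\ref{lem.limit} also gives $\lceil h\rceil\le\bar\theta\le1$.

\emph{Step 2: the case $h>0$.} Here $\bar\theta=1$, so $\langle\bar\theta\rangle=0$ and $h=1$. Thus $y=\Delta-1$
tends to $q/p>0$, and Lemma~\ref{lem.pairs} applies for large $D$. By~\eqref{eq.tol}, $g_{k+1-i}=0$ when
$i>\sigma\sqrt m$. For $1\le i\le\sigma\sqrt m$, the parameters $a$ and $c$ tend uniformly to $q/p<1/3$. So, for
large $D$,
\[ t_i\ge y+i-\frac13\Big(\frac73+2y\Big)-\frac{i-1}9\ge\frac{8i}9-\frac23\ge\frac{2i}9 . \]
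Summing over $i$ gives $\sum_{r\le k}g_r\le O(\sigma^4)\,(1-g_{k+1})$. Since $\sigma\to0$, this
contradicts~\eqref{eq.nec}.

\emph{Step 3: the case $h=0$.} Here $\bar\theta=\langle\bar\theta\rangle<q$. The allocation is not homogeneous, so
$2\Delta\ge\sigma^2>0$, and its mean normalized load $\mu$ is less than $1$. Since $f/m\to q<1/4$, we can apply
(MMS) to the numbers $w_j-\mu$. A fraction of at least $f/m$ of the $f$-sets $T$ satisfy $w(T)\ge\mu f$, and for
these sets $w(T^c)\le\mu k<k$. Hence $1-g_k\ge f/m$. By~\eqref{eq.valid}, Lemma~\ref{lem.mode} and~\eqref{eq.dom},
\[ \theta(m)\ge1-g_k-\sum_{r<k}g_r\ge\frac fm-2\sigma^2 . \]
The right-hand side tends to $q$, which contradicts $\bar\theta<q$.
\end{proof}

Only values $n=O(D)$ can minimize $\ehom(n)$. Under the hypotheses of Theorem~\ref{th.exact}, and for $D\ge D_0$,
the problem is therefore solved exactly by computing $O(D)$ binomial quantiles.

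\section{Algorithms for the Integral Case}\label{sec.int}

We return to \minenns and require integer loads. The algorithm \gbh of~\cite{BDR} puts $\lceil D/k\rceil$
instances on each machine. The algorithm \gbs then removes one instance from as many machines as possible. The
fractional optimum is a lower bound on the integral one, so both algorithms have ratio at most
\[ \rho\,\Big(\frac{\lceil D/k\rceil}{D/k}\Big)^\alpha\le\rho\,\Big(1+\frac kD\Big)^\alpha . \]
When $k$ divides $D$, the upper bounds of Theorem~\ref{th.ratio}(i) and~(ii) hold for them without any loss.

The bound in~(ii) remains tight for \gbh. For $D=kf$, the extremal allocation has $k$ loads equal to $f$ and $f$
loads equal to $f-1$, so it is integral. The motivating example is the case $k=18$, $f=2$.

\section{Conclusion and Open Problems}

For fractional loads, $\alpha\ge2$ and $\delta\le1/9$, the homogeneous allocation has the tight ratio
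$(1+1/k)^\alpha$. When $f\le m/10$, we have found its exact worst case for every $m$ and $k$. When machines are drawn
from an unlimited pool at a static cost and $q<1/4$, it is optimal for all large demands.

Several questions remain. The constant $10$ in Theorem~\ref{th.sharp} was not optimized. Some condition is needed,
since the construction in Theorem~\ref{th.ratio} beats the bound when $f>k+1$. The proof of Theorem~\ref{th.exact}
uses compactness and gives no value for $D_0$. It would also be useful to remove the factor $(1+k/D)^\alpha$ from the
guarantee of \gbs, and to treat machines with different failure probabilities.

\end{document}
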